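# A sharp threshold for recovering the modes of a heterogeneous population of networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture models for multiple network data are interpreted through their representative networks, or modes. Since the dispersion of each component is unknown, it is not clear that the data determine these modes. We settle this question for location-scale mixtures of centered Erdős–Rényi kernels on networks with $N$ nodes and $M=\binom N2$ node pairs. We allow any distribution of the dispersion at each mode, bounded away from pure noise, and assume no separation between modes. With $K\le M-2$ modes, the distribution of the modes is a Lipschitz function of the distribution of the data, with a constant polynomial in $K$, up to a remainder that decays faster than any power of $M$. The modes can therefore be learned from $\mathrm{poly}(K)\log N$ networks. The threshold is exact for large $N$: with $M-1$ modes exponentially many networks may be needed, and with $M$ modes no sample size suffices. We also show that the Dirichlet process posterior recovers the modes from polynomially many networks when $K$ is at most a small multiple of $M$. Finally, we give a polynomial-time recovery algorithm that works to within a logarithmic factor of the threshold.

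## 1. Introduction

Samples of networks on a common set of nodes are now routine in connectomics and in studies of human mobility. Such samples are often heterogeneous, and a natural summary is a short list of representative networks, with the share of the population that each one represents. Scientific conclusions are then drawn from the edges of these representatives. This is justified only if the representatives are determined by the population and can be learned from a reasonable number of observations.

Several models provide such a summary. Lunagómez et al. (2021) introduce the centered Erdős–Rényi (CER) distribution, which flips each node pair of a central graph independently with probability $\alpha$. Young et al. (2022) and Mantziou et al. (2024) use finite mixtures with component-specific false positive and false negative rates. Barile et al. (2025) place a Dirichlet process (DP) prior on both the center and the dispersion of the CER kernel, and prove posterior consistency for the distribution of the data when $N$ is fixed. That result does not cover the modes. Indeed, every CER distribution is itself a mixture of less dispersed CER distributions with other centers.

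Three lines of research bear on the problem. The first studies mixtures of product distributions. Gordon et al. (2024) identify $K$ components from $2K-1$ coordinates on which all components are separated, with a sample size that is necessarily exponential in $K$.

The second is noisy population recovery (Dvir et al., 2012), where $K$ binary strings are observed through one known noise level. After the work of Wigderson and Yehudayoff (2016) and Lovett and Zhang (2015), De et al. (2016) obtained a bound polynomial in $K$. Lovett and Zhang (2017) allow unknown noise levels that depend on the coordinate, but are shared by all strings.

The third concerns the convergence of mixing measures (Nguyen, 2013). Ascolani (2026) shows that the DP posterior adapts to a finite mixture, and Bariletto et al. (2026) treat infinite mixtures with a common unknown scale. In both works the sample space is fixed. For Gaussian location-scale mixtures, the heat equation is known to slow down estimation (Ho and Nguyen, 2016) and to govern which parameter sets are identifiable (Nguyen and Nguyen, 2026). To our knowledge, no existing result gives polynomial guarantees, or an identifiability threshold, for modes observed through unknown and mode-dependent noise levels.

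### 1.1 Our contribution

We determine how many modes a location-scale mixture of CER kernels can have before they cease to be recoverable. Our results are as follows.

i) We prove an inverse bound, polynomial in $K$, for all mixtures with $K\le\binom N2-2$ modes, and show that it fails with one more mode.

ii) We deduce a nearly parametric estimation rate with logarithmic dependence on $N$, and an inverse bound for kernels with distinct false positive and false negative rates.

iii) We prove that the posterior of Barile et al. (2025) contracts on the modes when $N$ and $K$ grow, and that it does so with polynomially many observations.

iv) We give an algorithm that recovers all modes exactly, in time nearly linear in the number of node pairs.

Section 2 presents the threshold and its consequences. Sections 3 and 4 deal with the posterior and with computation, and Section 5 discusses what remains open. All proofs are in the Supplementary Material that follows the references.

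## 2. Recoverability of the modes

### 2.1 Preliminaries

We identify a graph with the vector $x\in\{\pm1\}^M$ that equals $+1$ on its edges. Our results hold for every integer $M$, so they also cover directed graphs and subgraphs. With $d_{\mathrm H}$ the Hamming distance, the CER kernel and the mixture with mixing measure $P$ are
$$
\psi(x;c,\alpha)=\alpha^{d_{\mathrm H}(x,c)}(1-\alpha)^{M-d_{\mathrm H}(x,c)},\qquad f_P(x)=\int\psi(x;c,\alpha)\,\mathrm dP(c,\alpha).
$$
At $\alpha=1/2$ the kernel does not depend on $c$. We therefore fix $\bar\alpha\in(0,1/2)$ throughout.

**Definition 2.1 (Mixtures with $K$ modes).** The *mode distribution* $\mu_P$ is the marginal law of $c$ under $P$, and the *modes* of $P$ are the graphs in its support. We write $\mathcal P_K$ for the set of probability measures on $\{\pm1\}^M\times[0,\bar\alpha]$ with at most $K$ modes.

The conditional law of $\alpha$ is arbitrary at each mode, so every observed network may have its own noise level. Two modes may differ in a single edge.

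To compare dispersions as well as modes, draw $(c,\alpha)$ from $P$ and then $Y\sim\mathrm{Bin}(\lfloor M/4\rfloor,\alpha)$. Let $D(P,Q)$ be the $\ell_1$ distance between the laws of $(c,Y)$ under $P$ and under $Q$. Then
$$
\|\mu_P-\mu_Q\|_1\le D(P,Q)\le2 .
$$
The same quantity bounds the difference between the mode-specific moments $\int\alpha^j\mathbf 1\{c=c_0\}\,\mathrm dP$ and $\int\alpha^j\mathbf 1\{c=c_0\}\,\mathrm dQ$, for every $c_0$ and every $j\le M/4$.

Unless stated otherwise, $C$ and $\gamma$ denote positive constants that depend only on $\bar\alpha$. They may change from one statement to the next.

### 2.2 A sharp threshold

**Theorem 2.1.** *There are constants $C$ and $\gamma$ such that, whenever $1\le K\le M-2$ and $P,Q\in\mathcal P_K$,*
$$
D(P,Q)\le(2K)^C\big(\|f_P-f_Q\|_1+\eta\big),\qquad \eta=\exp\{-\gamma\max(M/K,\;M^{1/7})\}. \tag{1}
$$

Uniformly in $K\le M-2$, the remainder $(2K)^C\eta$ decays faster than any power of $M$. The next result shows that the range of $K$ cannot be enlarged.

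**Theorem 2.2.** *Let $M\ge3$ and $\beta=\{(1-2\bar\alpha)/(1-\bar\alpha)\}^{M/2}$.*

*(a) There are $P,Q\in\mathcal P_{M-1}$ with no mode in common and $\|f_P-f_Q\|_1\le2\beta$.*

*(b) There are $P,Q\in\mathcal P_{M}$ with $f_P=f_Q$ and $\|\mu_P-\mu_Q\|_1\ge2-4\beta$.*

*Hence any estimator $\hat\mu$ based on $n$ independent networks has worst-case risk $\mathbb E\|\hat\mu-\mu_P\|_1$ at least $1-n\beta$ over $\mathcal P_{M-1}$, and at least $1-2\beta$ over $\mathcal P_M$.*

Both theorems rest on one identity. Let $c^i$ be the graph $c$ with coordinate $i$ flipped. Then
$$
\sum_{i=1}^M\psi(x;c^i,\alpha)=M\psi(x;c,\alpha)+(1-2\alpha)\,\partial_\alpha\psi(x;c,\alpha). \tag{2}
$$
This is the heat equation on the graph space. It allows a mode to be traded for its $M$ neighbors by changing the dispersion. The main work in Theorem 2.1 is to show that, among at most $2M$ modes, every near-cancellation comes from (2).

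**Remark 1.** The exponent in (1) must depend on $\bar\alpha$. Take $\alpha=\bar\alpha$, and let $\mu_P$ and $\mu_Q$ be uniform on the strings of even and of odd parity in $j$ coordinates, with the other coordinates fixed. Then $2K=2^j$ and $\|f_P-f_Q\|_1=2(1-2\bar\alpha)^j$, so $C\ge-\log_2(1-2\bar\alpha)$.

Some remainder is also needed, even for $K=2$. A signed measure with bounded density can have nonzero mass and integrate $(1-2\alpha)^j$ to zero for $j=1,\dots,M$. Moving a small multiple of it from one mode to another changes $\mu_P$ and leaves $f_P$ unchanged.

### 2.3 Estimation rates and asymmetric errors

Estimating an unrestricted distribution on graphs requires on the order of $2^M$ observations. Below the threshold, the modes require far fewer.

**Corollary 2.1.** *For $K\le M-2$, there is an estimator $\hat\mu$ based on $n$ independent networks such that*
$$
\sup_{P\in\mathcal P_K}\mathbb E\|\hat\mu-\mu_P\|_1\le(2K)^C\Big(\sqrt{\frac{\log(nM)}{n}}+\eta\Big).
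$$

The inverse bound extends to the kernel of Young et al. (2022) and Mantziou et al. (2024). This kernel deletes each edge of $c$ with probability $\alpha_+$ and inserts each non-edge with probability $\alpha_-$.

**Corollary 2.2.** *Let $P$ and $Q$ be laws of $(c,\alpha_+,\alpha_-)\in\{\pm1\}^M\times[0,\bar\alpha]^2$, each with at most $K$ modes. Suppose that every mode has at least $E$ edges and at least $E$ non-edges. Then the corresponding mixtures satisfy*
$$
\|\mu_P-\mu_Q\|_1\le(2K)^C\big(\|f_P-f_Q\|_1+e^{-\gamma E/K}\big).
$$

## 3. Posterior contraction

The prior $\Pi$ of Barile et al. (2025) is a DP with concentration $\kappa$ and base measure $P_0$. Under $P_0$, the dispersion $\alpha$ is $\mathrm{Beta}(a,b)$ truncated to $(0,1/2)$, and $c$ given $\alpha$ has law $\psi(\cdot\,;\mathcal G_0,\alpha)$ for a graph $\mathcal G_0$.

Theorem 2.1 does not apply directly, because a draw from $\Pi$ has all $2^M$ graphs as modes. The support of $\Pi$ also contains mixing measures with the correct $f_Q$ and the wrong modes. We show that the posterior avoids them.

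**Theorem 3.1.** *Let $x_1,\dots,x_n$ be independent draws from $f_{P_*}$, where $P_*=\sum_{k=1}^Kw_k\delta_{(c_k,\alpha_k)}$ and $0<\underline\alpha\le\alpha_k\le\bar\alpha$. There are constants $C$ and $\gamma$, depending only on $(\underline\alpha,\bar\alpha,a,b,\kappa)$, with the following property. If $K\le\gamma M$ and $2\le n\le e^{\gamma M}$, then with probability at least $1-4e^{-M}$, simultaneously for all $\mathcal G_0$,*
$$
\Pi\Big(Q:\;D(Q,P_*)>(2K)^C\Big(\sqrt{\frac{M\log n}{n}}+\eta\Big)\;\Big|\;x_1,\dots,x_n\Big)\le e^{-M}.
$$

No separation and no lower bound on the weights are assumed. Uniformity in $\mathcal G_0$ covers the empirical Bayes choice made by Barile et al. (2025).

Suppose that every true mode has weight at least $w$ and that the radius above is smaller than $w/2$. Then, with posterior probability at least $1-e^{-M}$, the set $\{c:\mu_Q(c)>w/2\}$ is exactly the set of true modes.

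## 4. Exact recovery for large networks

The estimator in Corollary 2.1 involves an exhaustive search. Slightly below the threshold, the modes can be found efficiently.

**Theorem 4.1.** *There are constants $A$ and $C$ with the following property. Let $P\in\mathcal P_K$ give weight at least $w$ to each of its modes. Let $\delta\in(0,1/2)$ and $\ell=\log\{M/(w\delta)\}$, and suppose that $M\ge AK\ell$. There is an algorithm that, given $(K,w,\delta,\bar\alpha)$ and $(2\ell/w)^C$ independent networks, returns the exact set of modes with probability at least $1-\delta$. It uses $M(2\ell/w)^C$ arithmetic operations and one eigendecomposition of order at most $AK\ell$.*

The algorithm uses one small subgraph to read off the noise in each observation. It then adds further noise, so that all observations have the same known noise level, and reconstructs the modes one node pair at a time. Like the consensus subgraph heuristic of Barile et al. (2025), it works on a few node pairs at each step.

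## 5. Discussion

The modes of a CER mixture are stable features of the population up to $\binom N2-2$ modes, and can fail to be so beyond that number. Unknown and heterogeneous dispersion costs only a polynomial factor in this whole range. The threshold also applies to subgraphs. In the worst case, a block analyzed on its own needs about $\sqrt{2K}$ nodes to determine the restrictions of $K$ modes to that block.

Our constants are not optimized, and the bounds should not be read as numerical guarantees for networks of moderate size. We do not know whether $\eta$ can be replaced by $e^{-\gamma M}$. Theorem 3.1 stops a constant factor short of the threshold, and Theorem 4.1 a logarithmic factor short. Whether the posterior, or any polynomial-time algorithm, succeeds up to $M-2$ modes is open. So is the exact threshold for asymmetric errors.

---

# Supplementary Material

Section S1 shows how to remove an unknown noise level when enough coordinates of the mode can be decoded. Section S2 proves the threshold. Sections S3–S5 prove the remaining results.

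## S1. Auxiliary results

Put $\rho=1-2\alpha$, so that the kernel becomes $\psi_\rho(x;c)=\prod_i(1+\rho c_ix_i)/2$. Under this law the *noise signs* $c_ix_i$ are independent with mean $\rho$. Fix $\rho_0\le1-2\bar\alpha$ with $1/\rho_0$ an integer, and set $\rho_1=\rho_0/2$. By Hoeffding's inequality, a sum of $d$ independent signs with means at least $\rho_0$ is nonpositive with probability at most $e^{-d\rho_0^2/2}$.

A *source* is a finite signed measure $\nu$ on $\{\pm1\}^M\times[\rho_0,1]$. We write $|\nu|$ for its total variation and $\nu_c$ for its section at $c$. Its modes are the $c$ with $\nu_c\ne0$. We put $f_\nu=\int\psi_\rho(\cdot\,;c)\,\mathrm d\nu$, and $f_\nu^I$ is the marginal of $f_\nu$ on the coordinates in $I$.

For a signed measure $\sigma$ on $[\rho_0,1]$, define
$$
\|\sigma\|_m=\sum_{\xi\in\{\pm1\}^m}\Big|\int\psi_\rho(\xi;\mathbf 1)\,\mathrm d\sigma(\rho)\Big| .
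$$
This seminorm is nondecreasing in $m$ and is at most $|\sigma|$. Moreover,
$$
\|f^I_{\delta_c\otimes\sigma}\|_1=\|\sigma\|_{|I|},\qquad D(P,Q)=\sum_c\|P_c-Q_c\|_{\lfloor M/4\rfloor}. \tag{S1}
$$

For a function $g$ on a cube of any dimension, let $Tg=\sum_cg(c)\psi_{\rho_1}(\cdot\,;c)$. We use the following result, which concerns a known noise level and a known list of candidates.

**Theorem (De et al., 2016, Theorem 1.1 and Section 3).** *Let $g$ be a probability distribution supported in a given set of at most $L$ strings, and let $\varepsilon,\delta\in(0,1)$. The weight of any of these strings can be estimated within $\varepsilon$, with probability at least $1-\delta$, from $(2L/\varepsilon)^C\log(2/\delta)$ draws from $Tg$. The running time is polynomial in this number and in the dimension. The constant $C$ depends only on $\rho_1$.*

**Lemma S1.** *If a real function $g$ is nonzero at no more than $L$ points, then $\|g\|_1\le(2L)^C\|Tg\|_1$.*

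*Proof.* Suppose first that $g\neq0$ and $\sum g=0$. Write $g=\frac12\|g\|_1(g_+-g_-)$, where $g_\pm$ are probability distributions with disjoint supports. Some string has weight at least $1/L$ under $g_+$ and weight $0$ under $g_-$.

With $\varepsilon=1/(3L)$ and $\delta=1/4$, the theorem gives a test between $Tg_+$ and $Tg_-$ that uses $n_0\le(2L)^C$ draws and has both error probabilities at most $1/4$. Thus $n_0\|Tg_+-Tg_-\|_1\ge1$, that is, $\|g\|_1\le2n_0\|Tg\|_1$.

In general, subtract $\sum g$ from $g$ at one point of its support. Since $|\sum g|\le\|Tg\|_1$, we get $\|g\|_1\le(4n_0+1)\|Tg\|_1$. ∎

The next lemma is an elementary approximate Bernoulli factory for $\rho_1/\rho$. See Nacu and Peres (2005) for the general theory.

**Lemma S2.** *Let $t$ be a positive multiple of $1/\rho_1$. There is a function $h:\{\pm1\}^t\to[0,1]$ such that, for independent signs with common mean $\rho\in[\rho_0,1]$,*
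$$
|\rho\,\mathbb Eh-\rho_1|\le2e^{-t\rho_1^2/2}.
$$

*Proof.* Let $S_j$ be the partial sums of the signs. Let $\tau$ be the first $j$ with $S_j=\rho_1t$, or $t$ if there is none, and put $h=\tau/t$. Wald's identity gives $\rho\,\mathbb Eh=\mathbb ES_\tau/t$. If $S_\tau\ne\rho_1t$ then $S_t<\rho_1t$, which has probability at most $e^{-t\rho_1^2/2}$. In all cases $|S_\tau/t-\rho_1|\le2$. ∎

We use this lemma in two ways. First, multiplying by $h$ on $t$ coordinates and summing them out gives
$$
\rho_1\|\sigma\|_m\le\|\rho\sigma\|_{m+t}+2e^{-t\rho_1^2/2}|\sigma| . \tag{S2}
$$
Second, given $t$ noise signs from other coordinates, we can *equalize* $x_i$: keep it with probability $h$, and otherwise replace it by a fair sign. The result has mean within $2e^{-t\rho_1^2/2}$ of $\rho_1c_i$, whatever the value of $\rho$.

For a set $\mathscr C$ of graphs and $c\in\mathscr C$, let $V_r(c)$ be the set of coordinates at which some member of $\mathscr C$ within distance $r$ of $c$ differs from $c$.

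**Lemma S3.** *Let the modes of $\nu$ lie in $\mathscr C$, with $|\mathscr C|\le L$. Suppose that $|V_r(c)|\le M/16$ for all $c\in\mathscr C$. Let $c_0\in\mathscr C$, and let $U$ be a set of at most $u$ coordinates on which $c_0$ differs from every other member of $\mathscr C$. For each $m\le3M/4$, there is a set $I$ with $|I|\le m+M/4$ such that*
$$
\|\nu_{c_0}\|_m\le(2L)^C\big(\|f^I_\nu\|_1+|\nu|e^{-\gamma\lambda}\big),\qquad\lambda=\min(r,M/u).
$$

*Proof.* We may assume that $\lambda$ exceeds a large constant times $\log(2L)$, since otherwise the claim follows from $\|\nu_{c_0}\|_m\le|\nu|$. Discarding superfluous coordinates, we may also assume $|U|\le L$.

There is a set $F$ with $|F|\le M/8$ on which any two members of $\mathscr C$ at distance greater than $r$ differ in at least $r/32$ coordinates. To see this, include each coordinate independently with probability $1/16$. The size condition fails with probability at most $1/2$. By the Chernoff bound, the other condition fails with probability at most $L^2e^{-r/128}<1/2$.

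Choose a multiple $t$ of $1/\rho_1$ in $[M/(64u),M/(32u)]$. Choose $J$ disjoint from $F\cup U$, with $|J|=m+|U|t+\lfloor M/16\rfloor$. This is possible, and $I=F\cup U\cup J$ has at most $m+M/4$ elements.

Apply the following randomized map to $x_I$.

1. Let $\hat c\in\mathscr C$ be nearest to $x$ on $F$.
2. Form the signs $\hat c_ix_i$ at the first $m+|U|t$ coordinates of $J\setminus V_r(\hat c)$.
3. Call the first $m$ of these signs $\xi$. Use the others, in disjoint groups of $t$, to equalize the coordinates in $U$. Call the result $y$, and output $(y,\xi)$.

Suppose that $x\sim\psi_\rho(\cdot\,;c)$ with $c\in\mathscr C$. By the choice of $F$, we have $d_{\mathrm H}(\hat c,c)\le r$ except with probability $Le^{-\gamma r}$. In that case $\hat c$ and $c$ agree outside $V_r(\hat c)$, so step 2 returns the true noise signs.

The coordinates selected in step 2 depend only on $x_F$. The true noise signs at those coordinates are therefore independent, have mean $\rho$, and are independent of $x_{F\cup U}$. By Lemma S2, the law of $(y,\xi)$ is within $4Le^{-\gamma\lambda}$ in $\ell_1$ of $\psi_{\rho_1}(y;c_U)\psi_\rho(\xi;\mathbf 1)$.

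Integrate against $\nu$. Since randomized maps contract the $\ell_1$ norm,
$$
\sum_\xi\|Tg_\xi\|_1\le\|f_\nu^I\|_1+4L|\nu|e^{-\gamma\lambda},\qquad g_\xi(v)=\sum_{c:\,c_U=v}\int\psi_\rho(\xi;\mathbf 1)\,\mathrm d\nu_c .
$$
Each $g_\xi$ is nonzero at no more than $L$ points. By the choice of $U$, we have $\sum_\xi|g_\xi((c_0)_U)|=\|\nu_{c_0}\|_m$. Lemma S1 completes the proof. ∎

The hypotheses always hold with $r=M/(16L)$ and $u=L$. Hence every source with at most $L$ modes satisfies
$$
\|\nu_c\|_m\le(2L)^C\big(\|f_\nu\|_1+|\nu|e^{-\gamma M/L}\big)\qquad\text{for all }c\text{ and all }m\le3M/4. \tag{S3}
$$

## S2. Proofs of Theorems 2.1 and 2.2

Expand $\psi_\rho(x;c)=2^{-M}\sum_S\rho^{|S|}\prod_{i\in S}c_ix_i$. Summing over the neighbors of $c$ multiplies the term indexed by $S$ by $M-2|S|$. This proves (2), in the form
$$
\sum_i\psi_\rho(x;c^i)=(M-2\rho\,\partial_\rho)\psi_\rho(x;c). \tag{S4}
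$$

Let $\sigma$ be a signed measure on $[\rho_0,1]$. For polynomials $p$ of degree at most $M$, Markov's polynomial inequality gives $\sup|p'|\le4M^2\sup|p|$ on this interval. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma^\circ$ on $[\rho_0,1]$ with $|\sigma^\circ|\le9M^2|\sigma|$ and
$$
\int p\,\mathrm d\sigma^\circ=\int(Mp-2\rho p')\,\mathrm d\sigma
$$
for all such $p$. The total mass of $\sigma^\circ$ is $M$ times that of $\sigma$.

Define the *star*
$$
\Sigma(z,\sigma)=\sum_i\delta_{z^i}\otimes\sigma-\delta_z\otimes\sigma^\circ .
$$
By (S4), $f_{\Sigma(z,\sigma)}=0$. Taking a marginal of this identity and using (S1), we obtain
$$
\|\sigma^\circ\|_m\le M\|\sigma\|_m\qquad(m\le M). \tag{S5}
$$

*Proof of Theorem 2.1.* Let $\nu=P-Q$. If $K\le M^{6/7}$, sum (S3) over the at most $2K$ modes of $\nu$. If $M$ is bounded, (1) holds for large $C$ because $D\le2$. We may therefore assume that $K>M^{6/7}$ and that $M$ is large.

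Call a quantity *negligible* if it is at most $M^C(\|f_\nu\|_1+e^{-M^{1/7}})$. We must show that $D(P,Q)$ is negligible. The proof has four parts.

- Part 1 shows that certain sections of $\nu$ at distance two are nearly equal.
- Part 2 uses this to remove at most two stars from $\nu$.
- Part 3 shows that what remains is negligible.
- Part 4 uses positivity and $K\le M-2$ to show that the stars are negligible too.

In Parts 1–3, "mode" means a mode of $\nu$. These parts use only that $|\nu|\le2$ and that $\nu$ has at most $2M$ modes.

Set $s=M^{2/3}$, $q=M^{5/6}$, $m_1=\lfloor M/2\rfloor$ and $m=\lfloor M/4\rfloor$. Write $\sigma\approx\sigma'$ if $\|\sigma-\sigma'\|_{m_1}$ is negligible. Let $B(c)$ be the set of modes within distance $s$ of $c$. We need three notions.

- A coordinate is *rare* for $c$ if at most $q$ members of $B(c)$ agree with $c$ there.
- A coordinate is *quiet* for $c$ if at most $q$ members of $B(c)$ differ from $c$ there. By double counting, at most $2Ms/q=2M^{5/6}$ coordinates are not quiet.
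- A graph is *crowded* if at least $s/8$ of its neighbors are modes. Two graphs have at most two common neighbors, so there are $O(M^2/s^2)=O(M^{2/3})$ crowded graphs.

**Part 1.** Let $c$ be a mode, let $j$ be rare for $c$, and let $k\ne j$ be quiet for $c$. Write $c^{jk}=(c^j)^k$. We claim that, if neither $c$ nor $c^{jk}$ is crowded, then
$$
\nu_c\approx\nu_{c^{jk}} . \tag{S6}
$$
The argument adapts two devices from population recovery: restriction to a minority coordinate (Wigderson and Yehudayoff, 2016) and a filter for distant strings (Lovett and Zhang, 2015).

Let $\mathscr S$ be the set of modes $c'$ with $c'_jc'_k=c_jc_k$. A member of $\mathscr S$ either agrees with $c$ at $j$ or differs from $c$ at $k$. Thus $|\mathscr S\cap B(c)|\le2q$. For $c'\in\mathscr S$, let $E(c')=\{i\ne j,k:c'_i\ne c_i\}$. This set is empty only if $c'\in\{c,c^{jk}\}$.

There is a set $F$ of coordinates, not containing $j$ or $k$, such that

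(a) $|F|\le\sqrt M$;

(b) no nonempty $E(c')$ is contained in $F$;

(c) $|E(c')\cap F|\ge M^{1/6}/16$ for all $c'\in\mathscr S\setminus B(c)$.

To construct it, exclude $j$, $k$, and every $i$ for which $E(c')=\{i\}$ for some $c'\in\mathscr S$. Such a $c'$ is a neighbor of $c$ or of $c^{jk}$, so there are fewer than $s/4$ of these $i$. Include each remaining coordinate independently with probability $\theta=1/(4\sqrt M)$.

Then (a) fails with probability at most $1/4$, and (b) fails with probability at most $2M\theta^2=1/8$. For $c'\in\mathscr S\setminus B(c)$, at least $s/2$ coordinates of $E(c')$ are eligible. Hence (c) fails with probability at most $2Me^{-M^{1/6}/64}$, and $F$ exists.

Define
$$
\phi(x)=\frac{c_jx_j+c_kx_k}{2}\;\mathbf 1\Big\{\sum_{i\in E(c')\cap F}c_ix_i>0\ \text{ for all }c'\in\mathscr S\setminus B(c)\Big\}.
$$
The two factors are independent under $\psi_\rho(\cdot\,;c')$. For a mode $c'$, the mean of $\phi$ is therefore

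- zero if $c'\notin\mathscr S$;
- at most $e^{-\gamma M^{1/6}}$ in absolute value if $c'\in\mathscr S\setminus B(c)$;
- within $2Me^{-\gamma M^{1/6}}$ of $\rho$ if $c'=c$, and of $-\rho$ if $c'=c^{jk}$.

Multiply $f_\nu$ by $\phi$ and sum out the coordinates in $F\cup\{j,k\}$. This does not increase the $\ell_1$ norm. The result is the mixture generated by the source obtained by weighting $\nu$ with the mean of $\phi$ and deleting those coordinates.

Up to an error of total variation $4Me^{-\gamma M^{1/6}}$, this source has at most $2q$ modes and, by (b), its section at the image of $c$ is $\rho(\nu_c-\nu_{c^{jk}})$.

Choose a multiple $t$ of $1/\rho_1$ in $[M/10,M/5]$. At least $M-\sqrt M-2$ coordinates remain, so (S3) applies with $m_1+t$ in place of $m$. Since $M/q=M^{1/6}$, it shows that $\|\rho(\nu_c-\nu_{c^{jk}})\|_{m_1+t}$ is negligible. Now (S2) gives (S6).

**Part 2.** Call a mode *simple* if it is not crowded and has a rare coordinate. For each simple $c$, fix a rare coordinate $j$ and put $z(c)=c^j$. By (S6), all but $O(M^{5/6})$ neighbors $c'$ of $z(c)$ satisfy $\nu_{c'}\approx\nu_c$.

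Call a graph a *hub* if at least $3M/4$ of its neighbors are modes. Hubs are crowded. There are at most two of them, since three would require at least $9M/4-6>2M$ modes. If $z(c)$ is not a hub, then one of the neighbors $c'$ above is not a mode, and so $\nu_c\approx0$.

Let $Z$ be the set of hubs of the form $z(c)$. For each $z\in Z$, choose a simple $c$ with $z(c)=z$ and set $\sigma_z=\nu_c$. Define
$$
\nu'=\nu-\sum_{z\in Z}\Sigma(z,\sigma_z).
$$
Then $f_{\nu'}=f_\nu$ and $|\nu'|=O(M^2)$, and $\nu'$ has $O(M)$ nonzero sections.

Let $\mathscr R$ consist of

1. the modes with no rare coordinate;
2. the crowded graphs;
3. for each $z\in Z$, the $O(M^{5/6})$ neighbors $c'$ for which (S6) did not give $\nu_{c'}\approx\sigma_z$, together with the common neighbors of the two members of $Z$, if there are two.

We claim that
$$
\nu'_c\approx0\qquad\text{for all }c\notin\mathscr R. \tag{S7}
$$
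Such a $c$ is not in $Z$. If it is a neighbor of some $z\in Z$, then $\nu'_c=\nu_c-\sigma_z\approx0$. Otherwise $\nu'_c=\nu_c$, and either $c$ is not a mode, or $c$ is simple and $z(c)$ is not a hub. This proves (S7).

**Part 3.** We apply Lemma S3 to the restriction $\nu''$ of $\nu'$ to $\mathscr R$, with $\mathscr C=\mathscr R$ and $r=M^{1/6}$. Fix $c\in\mathscr R$. We bound the contribution to $V_r(c)$ of each of the three types of members.

Suppose that $c'$ is of type 1, lies within distance $r$ of $c$, and differs from $c$ at $j$. Since $j$ is not rare for $c'$, more than $q$ members of $B(c')$ differ from $c$ at $j$. All of them lie within distance $2s$ of $c$. By double counting, there are at most $4Ms/q=4M^{5/6}$ such coordinates $j$.

Members of type 2 contribute at most $r$ coordinates each, and so $O(M^{5/6})$ in total.

If a member $z^k$ of type 3 lies within distance $r$ of $c$, then $d_{\mathrm H}(z,c)\le r+1$. Moreover, $z^k$ can differ from $c$ only at $k$ and where $z$ does. These members also contribute $O(M^{5/6})$ coordinates.

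Thus $|V_r(c)|=O(M^{5/6})$, which is at most $M/16$.

To construct $U$, start from $V_r(c)$ and add each coordinate independently with probability $2\log M/r$. A member of $\mathscr R$ at distance greater than $r$ from $c$ agrees with $c$ on $U$ with probability at most $M^{-2}$. Since $|\mathscr R|=O(M)$, there is a valid $U$ of size $u=O(M^{5/6}\log M)$.

In Lemma S3 we then have $\lambda\ge\gamma M^{1/6}/\log M$ and $|I|\le m_1$. By (S1),
$$
\|f^I_{\nu''}\|_1\le\|f_\nu\|_1+\sum_{c'\notin\mathscr R}\|\nu'_{c'}\|_{m_1},
$$
which is negligible by (S7). So $\|\nu'_c\|_m$ is negligible for $c\in\mathscr R$ as well. We conclude that
$$
\tau:=\sum_c\|\nu'_c\|_m\quad\text{is negligible.} \tag{S8}
$$

**Part 4.** Let $\Omega=\{\pm1\}^m$. For $A\subseteq\Omega$, write $\sigma[A]=\sum_{\xi\in A}\int\psi_\rho(\xi;\mathbf 1)\,\mathrm d\sigma$. We show that $\sigma_z[A]\le3\tau$ for all $z\in Z$ and all $A$.

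Call a neighbor of $z$ *private* if it is neither equal nor adjacent to another member of $Z$. There are at least $M-2$ private neighbors. There are exactly $M-2$ only if $Z=\{z,z'\}$ with $d_{\mathrm H}(z,z')=2$.

Suppose that $\sigma_z[A]>\tau$. By (S8), $\nu_c[A]>0$ at every private neighbor $c$ of $z$, so all of them are modes of $P$. Since $K\le M-2$, we must have $Z=\{z,z'\}$ with $d_{\mathrm H}(z,z')=2$, and $P$ has no other modes. All other sections of $\nu$ are then nonpositive measures.

Apply (S8) at $z'$, at a private neighbor of $z'$, and at a common neighbor of $z$ and $z'$. This gives, in turn,
$$
-M\sigma_{z'}[\Omega]\le\tau,\qquad\sigma_{z'}[\Omega\setminus A]\le\tau,\qquad\sigma_z[A]+\sigma_{z'}[A]\le\tau .
$$
The first two inequalities imply $\sigma_{z'}[A]\ge-2\tau$. The third then gives $\sigma_z[A]\le3\tau$.

Exchanging the roles of $P$ and $Q$ gives $\sigma_z[A]\ge-3\tau$. Hence $\|\sigma_z\|_m\le6\tau$. By (S1), (S5) and (S8),
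$$
D(P,Q)\le\tau+\sum_{z\in Z}2M\|\sigma_z\|_m\le(1+24M)\tau ,
$$
which is negligible. ∎

*Proof of Theorem 2.2.* Let $\rho_-=1-2\bar\alpha$ and $\rho_+=1-\bar\alpha$. Let $\sigma$ have density $(\rho_-/\rho)^{M/2}/(2\rho)$ on $[\rho_-,\rho_+]$. For a polynomial $p$,
$$
\int(Mp-2\rho p')\,\mathrm d\sigma=-\int_{\rho_-}^{\rho_+}\frac{\mathrm d}{\mathrm d\rho}\Big\{\Big(\frac{\rho_-}{\rho}\Big)^{M/2}p(\rho)\Big\}\,\mathrm d\rho=p(\rho_-)-\beta p(\rho_+).
$$
Put $g_c=\int\psi_\rho(\cdot\,;c)\,\mathrm d\sigma$. By (S4),
$$
\psi_{\rho_-}(\cdot\,;z)=\beta\psi_{\rho_+}(\cdot\,;z)+\sum_ig_{z^i}.
$$
This is the first-jump decomposition of a random walk on the cube, a discrete analogue of the exit representation in Nguyen and Nguyen (2026).

Let $v$ differ from $z$ in coordinates 1 and 2 only. Subtract the identities for $z$ and $v$. The two common neighbors cancel, leaving
$$
\psi_{\rho_-}(\cdot\,;z)+\sum_{i\ge3}g_{v^i}+\beta\psi_{\rho_+}(\cdot\,;v)=\psi_{\rho_-}(\cdot\,;v)+\sum_{i\ge3}g_{z^i}+\beta\psi_{\rho_+}(\cdot\,;z).
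$$
Each side is generated by a positive measure with $M$ modes. The two measures have the same mass, which is at least one, and their mode marginals overlap in mass $2\beta$. Normalizing proves (b).

Dropping the two terms in $\beta$ before normalizing leaves disjoint sets of $M-1$ modes, and proves (a). The risk bounds follow from the two-point inequality
$$
\max_{R\in\{P,Q\}}\mathbb E_R\|\hat\mu-\mu_R\|_1\ge\tfrac12\|\mu_P-\mu_Q\|_1\big(1-\tfrac n2\|f_P-f_Q\|_1\big).
$$
∎

## S3. Proofs of Corollaries 2.1 and 2.2

We use the fact that any $L$ distinct strings can be told apart using at most $L-1$ coordinates.

*Proof of Corollary 2.1.* We apply the minimum distance method of Yatracos (1985) to small marginals. Let $m_0=\min\{M,\lceil AK\log(en)\rceil\}$, with $A$ a large constant. Consider the at most $(M+1)^{2K}$ sets $I=\{1,\dots,m_0\}\cup U$ with $|U|\le2K$. Let $\mathscr A$ consist of the events $\{x:f^I_Q(x_I)>f^I_{Q'}(x_I)\}$, for such $I$ and for $Q,Q'\in\mathcal P_K$.

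For each $I$, there are at most $2^{2K|I|}$ choices for the restrictions to $I$ of the modes of $Q$ and $Q'$. Given these, $f^I_Q-f^I_{Q'}$ lies in a linear space of dimension at most $2K(|I|+1)$. By Sauer's lemma, a union of $R$ classes of VC dimension at most $d$ has VC dimension $O(d+\log R)$. Thus $\mathscr A$ has VC dimension $O(K^2\log(nM))$.

Let $\Delta_n$ be the largest deviation between the empirical measure and $f_P$ over $\mathscr A$. For a class of VC dimension $d$, the expected largest deviation is $O(\sqrt{d/n})$ (Devroye and Lugosi, 2001, Chapters 3–4). Hence $\mathbb E\Delta_n\le CK\sqrt{\log(nM)/n}$.

Let $\hat P\in\mathcal P_K$ minimize, to within $1/n$, the largest deviation between $f_{\hat P}$ and the empirical measure over $\mathscr A$. Then $\|f^I_{\hat P}-f^I_P\|_1\le4\Delta_n+2/n$ for all the sets $I$.

Choose $U$ to distinguish all the modes of $P$ and $\hat P$, and apply Theorem 2.1 in dimension $|I|\ge K+2$. The remainder is $\eta$ if $m_0=M$, and is at most $1/n$ otherwise. Take $\hat\mu=\mu_{\hat P}$. ∎

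*Proof of Corollary 2.2.* We may assume $E\ge16K$. Let $\mathscr C$ be the set of modes of $P$ and $Q$, and let $r=E/(8K)$. Join two members of $\mathscr C$ if their distance is at most $r$, and let $W$ be the set of coordinates at which some joined pair differs. Every such coordinate already appears along an edge of a spanning forest, so $|W|\le2Kr=E/4$. Choose a set $I$ of $\lfloor E/4\rfloor$ coordinates that distinguishes the members of $\mathscr C$.

Given $(c,\alpha_+,\alpha_-)$, the signs $c_ix_i$ have means at least $1-2\bar\alpha$. The member $\hat c$ of $\mathscr C$ nearest to $x$ therefore agrees with $c$ outside $W$, except with probability $2Ke^{-\gamma r}$.

By a fixed rule that depends only on $\hat c$ outside $W$, assign to each $i\in I$ its own edge $i_+$ and non-edge $i_-$ of $\hat c$, both outside $W\cup I$. Independently for each $i$, let $y_i$ equal $x_i$, $-x_{i_+}$ or $-x_{i_-}$, with probabilities $1/2$, $1/4$ and $1/4$.

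We have $\mathbb Ex_i=\alpha_--\alpha_++\rho c_i$, where $\rho=1-\alpha_+-\alpha_-$. If $c$ is used in place of $\hat c$, the $y_i$ are thus independent with means $\rho c_i/2$. Up to an $\ell_1$ error of $4Ke^{-\gamma r}$ each, this map sends $f_P$ and $f_Q$ to CER mixtures on $I$. These mixtures have the same mode weights as $P$ and $Q$, and dispersion at most $1/4+\bar\alpha/2$. Apply Theorem 2.1 in dimension $|I|$. ∎

## S4. Proof of Theorem 3.1

Constants may now depend on $(\underline\alpha,\bar\alpha,a,b,\kappa)$. By taking $\gamma$ small, we may assume that $M$ is large and that $\log n\le M$. Write $f_*=f_{P_*}$ and $R(Q)=\prod_lf_Q(x_l)/f_*(x_l)$.

We use the stick-breaking representation $Q=\sum_jp_j\delta_{\vartheta_j}$ (Sethuraman, 1994). The atoms $\vartheta_j$ are independent draws from $P_0$, and $p_j=v_j\prod_{i<j}(1-v_i)$ with independent $v_j\sim\mathrm{Beta}(1,\kappa)$. All prior bounds below are uniform in $\mathcal G_0$.

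Part 1 bounds the marginal likelihood from below. Part 2 shows that only $O(K)$ relevant atoms lie near the true ones. Part 3 shows that the other atoms explain few observations. Part 4 applies Theorem 2.1 to the near atoms.

**Part 1.** We show that, for all data,
$$
\int R\,\mathrm d\Pi\ge e^{-B_1KM}, \tag{S9}
$$
where $B_1$ is a constant.

Require $\vartheta_k\in\{c_k\}\times[\alpha_k-1/(nM),\alpha_k]$ for each $k\le K$. Each of these events has probability at least $\gamma(\underline\alpha/2)^M/(nM)$, and implies $\psi(\cdot\,;\vartheta_k)\ge e^{-C/n}\psi(\cdot\,;c_k,\alpha_k)$.

Require also that $v_1,\dots,v_K$ lie within $1/(nK^2)$ of the values that produce the weights $(1-1/n)w_k+1/(nK)$. Each of these events has probability at least $\min(\kappa,1)(nK^2)^{-\max(\kappa,1)}$. Together they imply $p_k\ge(1-1/n)w_k$ for all $k\le K$.

On the intersection of all these events, $f_Q\ge e^{-C/n}f_*$ everywhere. This proves (S9).

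**Part 2.** Let $\alpha'=1/4+\bar\alpha/2$. Call an atom $(c,\alpha)$ *near* if $\alpha\in[\underline\alpha/2,\alpha']$ and $d_{\mathrm H}(c,c_k)\le\zeta M$ for some $k$. Call it *far* otherwise.

Given $\alpha\ge\underline\alpha/2$, each graph has $P_0$-probability at most $(1-\underline\alpha/2)^M$. We can thus fix $\zeta>0$ so small that $P_0(\text{near})\le Ke^{-2\gamma_1M}$, for a constant $\gamma_1>0$.

Let $H=B_2KM$ and $H'=B_2K$, with $B_2$ a large integer. Let $\mathcal S$ be the event that $\sum_{j>H}p_j\le\underline\alpha^M/n$ and that at most $H'$ of the first $H$ atoms are near.

The variable $-\log\sum_{j>H}p_j$ is Gamma with shape $H$ and rate $\kappa$. The first condition therefore fails with probability at most $(CM)^H/H!\le e^{-H}$. The second fails with probability at most $(HKe^{-2\gamma_1M})^{H'}\le e^{-\gamma_1MH'}$. Fix $B_2$ so that $\Pi(\mathcal S^{\mathrm c})\le e^{-(B_1+4)KM}$.

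Since $\mathbb ER(Q)=1$, Markov's inequality and a sum over the $2^M$ choices of $\mathcal G_0$ show that, with probability at least $1-e^{-M}$,
$$
\int_{\mathcal S^{\mathrm c}}R\,\mathrm d\Pi\le e^{-(B_1+2)KM}\qquad\text{for all }\mathcal G_0 . \tag{S10}
$$

**Part 3.** Say that $\vartheta$ *explains* $x$ if $\psi(x;\vartheta)>f_*(x)/n$. Round the dispersion of a far atom $\vartheta$ up to a multiple of $1/(2M)$. This gives one of at most $M2^M$ atoms $\tilde\vartheta$, and $\psi(\cdot\,;\vartheta)\le e\,\psi(\cdot\,;\tilde\vartheta)$.

For each $k$, the edge probabilities under $\tilde\vartheta$ and under $(c_k,\alpha_k)$ differ by at least a positive constant in at least $\zeta M$ coordinates. The Hellinger affinity of these two kernels is thus at most $e^{-2\gamma_2M}$, for a constant $\gamma_2>0$. It follows that
$$
\mathbb P\{e\,\psi(x_1;\tilde\vartheta)>f_*(x_1)/n\}\le\sqrt{en}\sum_x\sqrt{\psi(x;\tilde\vartheta)f_*(x)}\le\sqrt{en}\,Ke^{-2\gamma_2M}\le\frac{e^{-\gamma_2M}}n,
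$$
provided that $n\le e^{\gamma_2M/2}$.

The probability that some far atom explains $j_0$ or more observations is at most $M2^Me^{-j_0\gamma_2M}$. This is at most $e^{-M}$ for a suitable constant $j_0$. We work outside this event.

For $Q\in\mathcal S$, let $Q'$ be the part of $Q$ carried by the near atoms among the first $H$. Since $f_*\ge\underline\alpha^M$,
$$
f_Q(x_l)\le f_{Q'}(x_l)+2f_*(x_l)/n \tag{S11}
$$
for all $l$ outside a set $\Lambda$ of at most $j_0H$ indices.

**Part 4.** We use a bracketing argument in the style of Wong and Shen (1995). Let $\varepsilon^2=B_3KM\log n/n$, with $B_3$ a large constant. If $\varepsilon\ge2$ the theorem is trivial. Otherwise $n\ge2j_0H$.

Round the dispersions in $Q'$ up to multiples of $1/(2nM)$, and its weights up to multiples of $1/(nH')$. Multiply the resulting mixture by $e^{1/n}$ and add $2f_*/n$. This gives one of at most $e^{CKM}$ functions $g$, and
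$$
g\ge f_{Q'}+2f_*/n,\qquad\|g-f_{Q'}\|_1\le5/n .
$$

Let $\mathcal B=\{Q\in\mathcal S:\|f_{Q'}-f_*\|_1>\varepsilon\}$. For $Q\in\mathcal B$ we have $\|g-f_*\|_1\ge\varepsilon/2$. The Cauchy–Schwarz inequality then gives $\sum(\sqrt g-\sqrt{f_*})^2\ge\varepsilon^2/36$, so
$$
\sum_x\sqrt{g(x)f_*(x)}\le1+\frac5{2n}-\frac{\varepsilon^2}{72}\le e^{-\varepsilon^2/100}.
$$
For each such $g$ and each fixed $\Lambda$, Markov's inequality applied to the square root of the product gives
$$
\mathbb P\Big\{\prod_{l\notin\Lambda}\frac{g(x_l)}{f_*(x_l)}>e^{-n\varepsilon^2/200}\Big\}\le e^{-n\varepsilon^2/400}.
$$
There are at most $(n+1)^{j_0H}$ sets $\Lambda$. For large $B_3$, with probability at least $1-e^{-M}$ none of these events occurs. Then (S11) gives
$$
\int_{\mathcal B}R\,\mathrm d\Pi\le e^{-n\varepsilon^2/200}\sum_{|\Lambda|\le j_0H}\int\prod_{l\in\Lambda}\frac{f_Q(x_l)}{f_*(x_l)}\,\mathrm d\Pi(Q).
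$$

Each integral on the right has expectation one. With probability at least $1-e^{-M}$, their sum over all $\Lambda$ and all $\mathcal G_0$ is at most $e^M2^M(n+1)^{j_0H}$. For large $B_3$, it follows that $\int_{\mathcal B}R\,\mathrm d\Pi\le e^{-(B_1+2)KM}$ for all $\mathcal G_0$.

Combine this with (S9) and (S10). With probability at least $1-4e^{-M}$, the posterior mass of $\mathcal S^{\mathrm c}\cup\mathcal B$ is at most $2e^{-2KM}\le e^{-M}$, for all $\mathcal G_0$.

Finally, let $Q\in\mathcal S\setminus\mathcal B$. The mass of $Q'$ is at least $1-\varepsilon$. Put the missing mass at $(c_1,\alpha_1)$ to obtain a probability measure $Q''$. Then $D(Q,Q'')\le2\varepsilon$ and $\|f_{Q''}-f_*\|_1\le2\varepsilon$. Since $K\le\gamma M$, the measure $Q''$ has at most $H'+1\le M-2$ modes. Apply Theorem 2.1 to $Q''$ and $P_*$, with $\alpha'$ in place of $\bar\alpha$ and $H'+1$ in place of $K$. ∎

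## S5. Proof of Theorem 4.1

We may assume $K\le1/w$. Let $M_0=\lfloor AK\ell\rfloor$.

**Part 1.** We decode noise signs by a spectral projection, as in Vempala and Wang (2004). In this part, all vectors are restricted to the first $M_0$ coordinates.

We have $\mathbb Exx^\top=\Gamma+\lambda\,\mathrm{Id}$, where $\lambda=1-\int\rho^2\,\mathrm dP$ and $\Gamma=\int\rho^2cc^\top\mathrm dP$ has rank at most $K$. By Hoeffding's inequality applied entrywise, $O(\ell M_0^2/w^2)$ observations estimate this matrix to within $w\rho_0^2/8$ in operator norm, with probability at least $1-\delta/3$. We condition on such an estimate.

Let $\Phi$ be the orthogonal projection onto the span of its top $K$ eigenvectors. By Weyl's inequality, every unit vector $v$ with $\Phi v=0$ satisfies $v^\top\Gamma v\le w\rho_0^2/4$. For each mode $c$ we also have $v^\top\Gamma v\ge w\rho_0^2\langle v,c\rangle^2$. Hence $\|c-\Phi c\|_2\le1/2$, and so $c_i(\Phi c)_i\ge1/2$ for all $i$.

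Since $\Phi$ has trace $K$, the set $J=\{i:\Phi_{ii}\le2K/M_0\}$ has at least $M_0/2$ elements. Let $x$ be a new observation with parameters $(c,\rho)$. The variable $c_i(\Phi x)_i$ has mean at least $\rho_0/2$, and $\sum_j\Phi_{ij}^2=\Phi_{ii}$. By Hoeffding's inequality, $\operatorname{sign}(\Phi x)_i=c_i$ for all $i\in J$, except with probability $M_0e^{-\rho_0^2M_0/(16K)}$. We thus obtain the noise signs of $x$ on $J$.

**Part 2.** We extend the modes one coordinate at a time, as in Dvir et al. (2012). Suppose that we know their restrictions to the first $i-1$ coordinates, together with at most $K-1$ coordinates that distinguish these restrictions. Let $U$ consist of those coordinates and $i$. The restrictions of the modes to $U$ lie in a known list of at most $2K$ strings. Each string in the list has weight either $0$ or at least $w$.

Equalize each coordinate of $U$ using its own $t$ decoded signs from $J\setminus U$, where $t$ is a multiple of $1/\rho_1$ in $[M_0/(8K),M_0/(4K)]$. By Part 1 and Lemma S2, the resulting vector has a law within $4M_0e^{-\gamma M_0/K}$ in $\ell_1$ of $Tg$, where $g$ is the law of $c_U$.

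Apply the theorem of De et al. to each string in the list, with accuracy $w/3$ and failure probability $\delta/(6KM)$. This requires $n_1\le(2/w)^C\ell$ observations, with $C$ independent of $A$. Keep the strings whose estimated weight exceeds $w/2$. Add $i$ to the distinguishing coordinates only if the number of restrictions has increased.

The same $n_1$ observations serve for all steps. Indeed, as long as no error has occurred, the set $U$ and the list at each step are determined by $P$, so a union bound applies. The total failure probability is at most
$$
\frac\delta3+\frac\delta3+4Mn_1M_0e^{-\gamma M_0/K},
$$
which is at most $\delta$ when $A$ is large. Each of the $M$ steps costs $(2\ell/w)^C$ operations. ∎
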